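# Minimax tests for high dimensional spectral covariates observed through finite recordings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neuroimaging, an outcome is often regressed on the log power spectra of many brain regions. The spectra are not observed: each of $n$ subjects supplies $K$ recordings of length $T$. We determine the minimax separation rate for testing all regional effects simultaneously from the raw recordings, in a generalized functional linear model. We assume stationary Gaussian recordings, Hölder smooth nondegenerate spectra, a matching polynomial decay of the between-subject covariance, smoother coefficient functions, and a fixed bound on the number of active regions. The smoothness is known, and the number of regions and $T$ obey growth conditions. The rate is the largest of four terms. The first is the classical rate for observed curves, and the second depends on the total recording time $nKT$. The other two do not decrease with $n$. One comes from spectral oscillations that a recording cannot resolve. The other arises because coherence within a subject can imitate covariance between subjects. It occurs only when $K=1$, and a second independent recording removes it. The upper bound also covers general linear hypotheses and needs no minimal signal condition.

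## 1 Introduction

Tests in functional regression usually take the predictor curves as given. For one predictor, Hilgert et al. (2013) and Lei (2014) obtain minimax tests in the linear model, and Shang and Cheng (2015) treat generalized linear models. For many predictors, Xue and Yao (2021) propose a bootstrap test. Jin and Jiang (2024) develop a test of linear hypotheses in high dimensional generalized functional linear models and study its power against local alternatives.

The study behind the last paper relates cognitive scores to the log power spectra of 68 brain regions, measured by magnetoencephalography. Each curve is estimated from a finite time series, and the estimate is then treated as the covariate. But an imperfectly measured nuisance region is imperfectly adjusted for, so part of its effect is attributed to other regions. This leads to our question. How small an effect can any valid test detect from the recordings themselves, and when can more subjects make up for shorter recordings?

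Suppose there are $d$ regions, of which a bounded number are active. Let the spectra have Hölder smoothness $\alpha>1/2$ and the coefficient functions Sobolev smoothness $b>\alpha$. Put $a=\alpha+1/2$, $s=a+b$ and $L=\log d$. Under the conditions of Theorem 4, the minimax separation for testing all regions, in prediction norm, is of order
$$
\rho=\max\left\{\Big(\frac{\sqrt L}{n}\Big)^{\frac{2s}{4s+1}},\ \Big(\frac{\sqrt L}{nKT}\Big)^{\frac{2s}{4s+4a+1}},\ T^{-2\alpha},\ 1_{\{K=1\}}\,T^{-\frac{2as}{s+a}}\right\}. \tag{1}
$$
The upper and lower bounds agree up to constants.

The paper makes three contributions. First, we construct an estimating equation from the raw series whose bias is governed by the last two terms of (1). Both are $o(1/T)$, whereas substituting estimated spectra can create spurious effects of order $1/T$. Second, we turn this equation into a simultaneous test of linear hypotheses that attains (1). Third, we prove that every term is necessary. The fourth term rests on a confounding mechanism that we have not seen described before. With one recording per subject, correlated fluctuations in the power of two regions can be exchanged for fluctuations in their cross-spectrum. This exchange moves an effect from one region to another while leaving the law of the data almost unchanged.

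Our work is related to several literatures. Random subject-specific spectra are modeled by Krafty and Hall (2013), Krafty (2016) and Chau and von Sachs (2016). For curves observed at discrete points with noise, Yan and Yao (2026) obtain a two-term minimax estimation rate, analogous to the first two terms of (1). Our procedure combines known devices:

- the exact mean of a log periodogram ordinate (Davis and Jones, 1968);
- extrapolation over window lengths (Politis and Romano, 1995; Dhaene and Jochmans, 2015);
- replicates as instruments (Carroll et al., 2006);
- higher order corrections computed from split samples (Koltchinskii and Li, 2023; Bonhomme et al., 2024).

The new difficulty is that pieces of one recording are dependent, and we show that the resulting error cannot be avoided. It is classical that a mixture of multivariate normal laws need not determine the law of the covariance matrix. For example, the multivariate $t$ law is both a scalar mixture and an inverse Wishart mixture. Our lower bound finds the exact cost of this ambiguity for regression on spectra.

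Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 a discussion. All proofs are in the supplement that follows.

**Notations:** Functions of frequency are $2\pi$-periodic, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the measure $d\omega/2\pi$. Let $e_0=1$ and $e_l(\omega)=\sqrt2\cos(l\omega)$. For an even function $g$, put $g_l=\langle g,e_l\rangle$ and $\|g\|_{(r)}^2=\sum_l(1+l)^{2r}g_l^2$. For a vector of functions we sum the squared norms. The Euclidean norm is $|\cdot|$. Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on $n,T,K,d$.

## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

The subjects are independent and identically distributed. Each has an unobserved random $d\times d$ spectral density matrix $F(\omega)$, whose law is unknown. Given $F$, the $K$ recordings are independent copies of a centered stationary Gaussian series $x_1,\dots,x_T\in\mathbb R^d$ with
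$$
\operatorname{Cov}(x_{t+h},x_t\mid F)=\int e^{ih\omega}F(\omega)\,d\omega/2\pi .
$$
The functional covariates are $X_j=\log F_{jj}$. Given $F$ and the recordings, the outcome $Y$ has density
$$
\exp\{y\eta-\psi(\eta)\},\qquad \eta=\beta_0+\sum_{j=1}^d\langle\beta_j,X_j\rangle , \tag{2}
$$
with respect to a known probability measure. Here $\beta_0$ is a scalar, the $\beta_j$ are even functions, $\psi$ is finite on $\mathbb R$, and $\psi''>0$. This covers logistic and Poisson regression, and Gaussian regression with known variance.

With $\beta=(\beta_1,\dots,\beta_d)^\top$, we test hypotheses
$$
H_0:\ \mathbf C\beta=\mathbf t,\qquad\text{where } \|\mathbf C\|_{\rm op}\le1,\quad \|\mathbf t\|_{(b)}\le1. \tag{3}
$$
The effect size is $\|\mathbf C\beta-\mathbf t\|_{(-a)}$. The constants $\alpha,b,k,\kappa$ of Section 3.1 are taken as known.

### 2.2 Estimation

Let $J=\lceil\alpha\rceil$, $Q=4J$ and $M=\lfloor T/(4Q+4)\rfloor$. Fix a real taper $w\in C_c^\infty(0,1)$ with $\int w^2=1$. Divide each recording into blocks $q=0,\dots,Q$ of length $4M$. For region $j$, block $q$ and $r=1,\dots,2J$, put
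$$
D_r(\omega)=\sqrt{\frac r{2M}}\sum_t w(rt/M)\big(x_{j,4qM+t}+i\,x_{j,4qM+2M+t}\big)e^{-it\omega}.
$$
With Euler's constant $\gamma_E$, define
$$
\widehat X_j^{(q)}(\omega)=\gamma_E+\sum_{r=1}^{2J}(-1)^{r-1}\binom{2J}{r}\log|D_r(\omega)D_r(-\omega)|. \tag{4}
$$
If $K\ge2$, average (4) over the first $\lfloor K/2\rfloor$ recordings when $q=0$, and over the remaining recordings when $q\ge1$.

Set $N=\lceil\rho^{-1/s}\rceil$ and $\sigma^2=1+N^{2a}/(KT)$. Fix a set $A$ of at most $2k$ regions, and define the score vector
$$
\Lambda X=\{(1+l)^aX_{jl}\}_{j\in A,\,l<N}.
$$
Split the subjects into five folds $0,\dots,4$ of size $\lfloor n/5\rfloor$. Let $\widehat v$ be the average of $\Lambda\widehat X^{(0)}$ over fold 0, and put $V^{(q)}=(1,\Lambda\widehat X^{(q)}-\widehat v)$.

We write $\beta_{jl}=(1+l)^a\theta_{jl}$ and use the parameter set
$$
\Theta=\Big\{\theta=(\theta_0,(\theta_{jl})):\ |\theta_0|\le B/2,\ \sum_{j\in A,\,l<N}(1+l)^{2s}\theta_{jl}^2\le1\Big\},
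$$
where $B=4+4\sqrt k(1+\log\kappa)$. Let $\mu$ be a smooth compactly supported function equal to $\psi'$ on $[-B,B]$. With $\widehat\eta_q=\theta^\top V^{(q)}$, define
$$
\widehat\mu(\theta)=\sum_{r=0}^{Q-1}\frac{\mu^{(r)}(\widehat\eta_1)}{r!}\prod_{q=2}^{r+1}(\widehat\eta_q-\widehat\eta_1), \tag{5}
$$
$$
Z(\theta)=V^{(0)}\{Y-\widehat\mu(\theta)\},\qquad H(\theta)=\mu'(\widehat\eta_1)V^{(0)}V^{(2)\top}.
$$
Thus block 0 serves as an instrument, and the other blocks correct for the nonlinearity of the link. Write $\bar Z_i$ and $\bar H_i$ for averages over fold $i$.

All averages over subjects, including $\widehat v$, are trimmed. Let $\epsilon=\min\{1/(2Q+2),(b-1/2)/4\}$. A subject contributes zero unless $|Y|\le N^\epsilon$ and, for every $q$,
$$
|\Lambda\widehat X^{(q)}|\le\sigma N^{1/2+\epsilon},\qquad \sum_{j\in A,\,l<N}(1+l)^{-2b}(\widehat X^{(q)}_{jl})^2\le N^{2\epsilon}.
$$

### 2.3 Test statistic

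Fix a hypothesis (3) and two sets $S,S'$ of at most $k$ regions each. Take $A=S\cup S'$. Let $\mathcal A$ be the affine space of all $\theta$ whose coefficient functions vanish outside $S$ and satisfy (3) in their first $N$ cosine coefficients. Let $\mathcal V$ be its direction space.

1. If $\Theta\cap\mathcal A$ is empty, the pair $(S,S')$ rejects. Otherwise let $\widehat\theta$ minimize $|\bar Z_1(\theta)|$ over this set. The pair rejects if the minimum exceeds $\rho_1=\rho(N/L)^{1/4}\log N$.
2. Otherwise let $\widehat\Gamma=\bar H_2(\widehat\theta)$, and let $\Pi$ be the orthogonal projection onto $(\widehat\Gamma\mathcal V)^\perp$. The pair rejects if
$$
U=\bar Z_3(\widehat\theta)^\top\Pi\,\bar Z_4(\widehat\theta)>\lambda\rho^2,
$$
where $\lambda$ is a constant.

We reject $H_0$ if for every $S$ there is an $S'$ such that $(S,S')$ rejects.

## 3 Theoretical properties

### 3.1 Conditions

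Fix a noninteger $\alpha>1/2$, a number $b>\alpha$, an integer $k\ge2$ and a constant $\kappa>1$.

**(C1)** Almost surely, $\|F_{jj'}\|_{C^\alpha}\le\kappa$ for all $j,j'$, and every principal submatrix of $F(\omega)$ of order at most $2k$ has eigenvalues at least $1/\kappa$, for all $\omega$.

**(C2)** For every vector $\phi$ of even $L^2$ functions with at most $2k$ nonzero entries,
$$
\kappa^{-1}\|\phi\|_{(-a)}^2\le\operatorname{Var}\Big(\sum_j\langle\phi_j,X_j\rangle\Big)\le\kappa\|\phi\|_{(-a)}^2 .
$$

**(C3)** At most $k$ of the $\beta_j$ are nonzero, and $\beta_0^2+\|\beta\|_{(b)}^2\le1$.

**(C4)** $n,T\to\infty$, $d\ge3$ and $\log d\le\rho^{-1/s}$.

Let $\mathcal P$ be the class of models satisfying (C1)–(C3). Condition (C1) permits all regions to be coherent with one another. Condition (C2) is a link condition as in Cardot and Johannes (2010). It makes $\|\cdot\|_{(-a)}$ the prediction norm, and its eigenvalue decay $l^{-2a}$ is the slowest polynomial decay compatible with (C1). Condition (C4) implies $\rho\to0$. It allows $\log d$ to grow as a small power of $\min(n,T)$, and $K$ may grow at any rate.

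### 3.2 Bias, size and power

**Theorem 1.** *Assume (C1), and let $\bar X_j=E(\widehat X_j^{(q)}\mid F)$, which does not depend on $q$. For all large $T$, every even $\phi$ and every fixed $p\ge2$,*
$$
|\langle\phi,\bar X_j-X_j\rangle|\lesssim T^{-2\alpha}\|\phi\|_{(\alpha)},\qquad
E\big(|\langle\phi,\widehat X_j^{(q)}-\bar X_j\rangle|^p\mid F\big)^{1/p}\lesssim\frac{\|\phi\|_2}{\sqrt{KT}}.
$$

The random error averages out over subjects, but the bias does not. This is why we need a bias far smaller than the standard deviation.

**Theorem 2.** *Assume (C4). Fix $m\ge1$ and $\gamma\in(0,1)$, and consider any family of at most $d^m$ hypotheses (3). There are constants $\lambda$ and $C_1$ such that, for all large $n,T$ and every model in $\mathcal P$, both of the following hold with probability at least $1-\gamma$:*

- *no true hypothesis is rejected;*
- *every hypothesis with $\|\mathbf C\beta-\mathbf t\|_{(-a)}\ge C_1\rho$ is rejected.*

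The family may contain all hypotheses $\beta_j=0$ and all hypotheses $\beta_j=\beta_{j'}$. The guarantee then covers comparisons between hemispheres that are chosen after seeing which regions are significant.

### 3.3 Lower bounds and the minimax rate

Fix $\delta>0$. In this subsection we assume $\kappa\ge\kappa_0$, a constant depending only on $\alpha,b,\delta$.

**Theorem 3.** *(i) For all large $T$, the class $\mathcal P$ contains a model with $\beta_1=0$ and a model with $\|\beta_1\|_{(-a)}=T^{-2\alpha}/2$ under which the data have the same law, for every $n$ and $K$.*

*(ii) Suppose $K=1$, $b\le2\alpha^2-1/2$, $T\ge n^\delta$ and $n\to\infty$. Then $\mathcal P$ contains a model with $\beta_1=0$ and a model with $\|\beta_1\|_{(-a)}\gtrsim T^{-2as/(s+a)}$ such that the total variation distance between the laws of the data tends to zero.*

The inequality $b\le2\alpha^2-1/2$ holds exactly when $T^{-2as/(s+a)}\ge T^{-2\alpha}$. So part (ii) covers every case in which the fourth term of (1) matters.

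For procedures that report a set $\widehat S$ of regions, define
$$
\mathcal R(\varepsilon)=\inf_{\widehat S}\sup_{\mathcal P}\Pr\Big(\beta_j=0\text{ for some }j\in\widehat S,\ \text{ or }\ \|\beta_j\|_{(-a)}\ge\varepsilon\text{ for some }j\notin\widehat S\Big).
$$

**Theorem 4.** *Assume (C4). If $K=1$, assume also $T\ge n^\delta$. There is a constant $c>0$, and for every $\gamma\in(0,1)$ a constant $C_1$, such that*
$$
\liminf\mathcal R(c\rho)\ge1/4,\qquad \limsup\mathcal R(C_1\rho)\le\gamma .
$$

**Remark 1.** For bounded $K$, the rate (1) has the order of its first term if and only if
$$
T\gtrsim(n/\sqrt L)^{\max(4a,\,s/\alpha)/(4s+1)}.
$$
Where the second term dominates, subjects and recording time are interchangeable. Where one of the last two dominates, further subjects do not help. For example, with $\alpha=5/2$, $b=3$ and bounded $d$,
$$
\rho\asymp n^{-12/25}+(nKT)^{-12/37}+T^{-5}+1_{\{K=1\}}T^{-4}.
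$$
For large enough $n$ within the range of Theorem 4, two recordings of length $T$ then give the same rate as one of length $T^{5/4}$.

**Remark 2.** A simple case shows why a correction is needed. Let $K=1$, and let two regions be independent white noises given their log powers $(X_1,X_2)$, which have covariance matrix $\Sigma$. Suppose $E(Y\mid F)=X_2$. The logarithm of a scale-equivariant spectral estimate, averaged over frequency, equals $X_j$ plus an independent error. By the Cramér–Rao bound, its error variance $v$ is at least $2/T$. The population regression of $Y$ on the two estimates gives region 1 the spurious coefficient $v\Sigma_{12}/\det(\Sigma+vI)$.

## 4 Conclusion and discussion

Formula (1) describes how the number of subjects, the number of recordings and their length jointly limit tests on spectral covariates. In particular, independent replication supplies information that splitting one recording does not.

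The results have several limits. The sparsity $k$ is fixed, the recordings are Gaussian, and there are no baseline covariates other than the intercept. The procedure uses the constants of the model class and searches over $O(d^{2k})$ pairs of supports. It is designed to establish the rate, and we have not evaluated it numerically. Jin and Jiang (2024) allow growing sparsity and give a chi-square calibration, for observed curves. Obtaining those features at the optimal rate for unobserved spectra remains open.

## Supplementary material

### S1 Some useful lemmas

We use standard facts on trigonometric approximation (DeVore and Lorentz, 1993, Chapter 7). A function of bounded $C^\alpha$ norm is uniformly within $O(R^{-\alpha})$ of a trigonometric polynomial of degree less than $R$. Conversely, a sum over dyadic $R$ of trigonometric polynomials of degree $O(R)$ and supremum $O(R^{-\alpha})$ has bounded $C^\alpha$ norm.

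**Lemma 1** (Chen et al., 2015, Theorem 1(i)). *Let $(G_1,\dots,G_m)$ be centered jointly Gaussian vectors whose covariance matrix satisfies $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{mm})$. For nonnegative measurable $g_i$,*
$$
E\prod_ig_i(G_i)\le\prod_i\{Eg_i(G_i)^p\}^{1/p}.
$$

The next lemma combines arguments of Kolmogorov and Rozanov (1960) and Gebelein (1941).

**Lemma 2.** *Assume (C1) and condition on $F$. Let $x_I$ and $x_{I'}$ collect the observations of at most $2k$ regions on two sets of times at distance at least $M$, from any number of recordings. Linear forms in $x_I$ and $x_{I'}$ have correlation $O(T^{-\alpha})$. If $g(-x_I)=g(x_I)$, then for every square integrable $g$ and $h$,*
$$
|\operatorname{Cov}\{g(x_I),h(x_{I'})\}|\lesssim T^{-2\alpha}\operatorname{sd}(g)\operatorname{sd}(h).
$$

*Proof.* Consider linear forms with coefficient vectors $u,u'$. Their covariance involves only lags of size at least $M$, so it is unchanged if a trigonometric polynomial of degree less than $M$ is subtracted from $F$. It is therefore $O(T^{-\alpha}|u||u'|)$. The variances are at least $|u|^2/\kappa$ and $|u'|^2/\kappa$. Thus the largest canonical correlation is $\tau=O(T^{-\alpha})$.

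In canonical coordinates, Mehler's formula shows that conditional expectation given $x_{I'}$ preserves the orthogonality of Hermite polynomials and contracts those of degree $r$ by a factor at most $\tau^r$. A centered even function has no component of degree 0 or 1. ∎

**Lemma 3.** *Let $f$ be even, with $\|f\|_{C^\alpha}\lesssim1$ and $\|f-1\|_\infty\le1/2$. Let $\Omega\in\{T,\dots,2T-1\}$ and $0\le z\lesssim T^{-2\alpha}$. For large $T$ there is an amplitude $0\le A_0\lesssim T^{-\alpha}$ such that $\tilde f=f+A_0\cos(\Omega\,\cdot)$ satisfies*
$$
\langle1,\log\tilde f\rangle=\langle1,\log f\rangle-z .
$$
*The spectra $f$ and $\tilde f$ have the same autocovariances at all lags below $T$.*

*Proof.* Since $1/f$ has bounded $C^\alpha$ norm, $|\langle\cos(\Omega\,\cdot),1/f\rangle|\lesssim T^{-\alpha}$. For small $A_0$, the change in $\langle1,\log f\rangle$ is thus at most $CA_0T^{-\alpha}-cA_0^2$. This is below $-z$ when $A_0$ is a large multiple of $T^{-\alpha}$. By continuity a solution exists, and we take the smallest. The added term affects only the lags $\pm\Omega$. ∎

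For the lower bounds we need explicit members of $\mathcal P$. For an integer $P$, let $\omega_m=\pi(m-1/2)/P$, $1\le m\le P$. The matrix $O_P=\{P^{-1/2}e_l(\omega_m)\}_{0\le l<P,\,1\le m\le P}$ is orthogonal. If $\chi$ is smooth, even and compactly supported, summation by parts bounds $|\sum_h\chi(h/R)e^{ih\omega}|$ by $CR(1+R|\omega|)^{-2}$ on $[-\pi,\pi]$. Hence, for $P\asymp R$,
$$
\sup_\omega\frac1P\sum_{m=1}^P\Big|\sum_h\chi(h/R)e^{ih(\omega\pm\omega_m)}\Big|\lesssim1. \tag{S1}
$$

Choose such a $\chi$ supported in $1/2<|u|<4$ and equal to one on $[1,2]$. The *regular law* has diagonal $F$, and its $X_j$ are independent copies of
$$
\zeta_0+\sum_{R=1,2,4,\dots}R^{-a}\sum_l\chi(l/R)\,(O_{4R}\zeta_R)_l\,e_l . \tag{S2}
$$
Here $\zeta_0$ and the coordinates of $\zeta_R\in\mathbb R^{4R}$ are independent and uniform on $[-1,1]$. By (S1), the term indexed by $R$ is uniformly $O(R^{-\alpha})$. The coefficients $X_{jl}$ are centered and uncorrelated, with variances of order $(1+l)^{-2a}$. So (C1) and (C2) hold for large $\kappa$.

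**Lemma 4.** *Put $\xi_{jl}=(1+l)^aX_{jl}$, and let $\mathcal J$ be a set of at most two pairs $(j,l)$. Consider a law of $F$ such that*

- *(C1) holds with some constant;*
- *$E(\sum u_{jl}\xi_{jl})^2\lesssim|u|^2$ for all finitely supported $u$;*
- *$\operatorname{Cov}(\xi_{\mathcal J})\succeq cI$.*

*Mix it, with equal weights, with the regular law in which the coefficients in $\mathcal J$ are set to zero. The mixture satisfies (C1) and (C2) for large $\kappa$.*

*Proof.* Only the lower bound in (C2) needs an argument. The variance under the mixture is at least the average of the two component variances. This is at least a multiple of
$$
|u_{\mathcal J^c}|^2+(c'|u_{\mathcal J}|-C|u_{\mathcal J^c}|)_+^2\gtrsim|u|^2.\qquad∎
$$

Two facts help to verify the second hypothesis. First, if $\Omega$ in Lemma 3 is uniformly distributed, the added term satisfies it, because
$$
E\{u_\Omega(1+\Omega)^aA_0\}^2\lesssim T^{2a-2\alpha-1}|u|^2=|u|^2. \tag{S3}
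$$
Second, the product inequality $\|gh\|_{(a)}\lesssim\|g\|_\infty\|h\|_{(a)}+\|h\|_\infty\|g\|_{(a)}$ and the series for the logarithm give, for small $\|g\|_\infty$,
$$
\|\log(1+g)-g\|_{(a)}\lesssim\|g\|_\infty\|g\|_{(a)}. \tag{S4}
$$

### S2 Main proofs

**Proof of Theorem 1.** Condition on $F$ and write $f=F_{jj}$. It suffices to treat one recording, since Rosenthal's inequality then gives the factor $K^{-1/2}$.

*Step 1: the mean of one term.* Let $\mathcal K(z)=|\int w(v)e^{izv}dv|^2/2\pi$, which is a probability density with all moments. Put $f_h(\omega)=\int f(\omega-hz)\mathcal K(z)dz$. Write $D_r(\omega)=(z_1+iz_2)/\sqrt2$, where $z_1,z_2$ are the tapered transforms of the two real segments. Then $|D_r(-\omega)|=|z_1-iz_2|/\sqrt2$. Riemann sums of smooth compactly supported functions converge faster than any power, so
$$
v:=E|z_1|^2=f_{r/M}(\omega)+O(T^{-2\alpha}).
$$

Regard $z_1,z_2$ as planar vectors. They have the same covariance matrix, and the sum of this matrix and its rotation through a right angle is $vI$. By Lemma 2, the vectors $(z_1\pm iz_2)/\sqrt2$ have covariance matrices $(v/2)I\pm\Delta$ with $\|\Delta\|_{\rm op}\lesssim T^{-\alpha}$.

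The map $\Sigma\mapsto E\log|N(0,\Sigma)|^2$ is smooth on positive definite matrices, and it equals $\log v-\gamma_E$ at $(v/2)I$. The terms linear in $\Delta$ cancel, which gives
$$
\gamma_E+E\log|D_r(\omega)D_r(-\omega)|=\log f_{r/M}(\omega)+O(T^{-2\alpha}). \tag{S5}
$$

*Step 2: removing high frequencies.* Let $\|\phi\|_{(\alpha)}\le1$, and let $\phi^\circ$ be its Fourier truncation at degree $T$. Let $f^\circ$ be the de la Vallée Poussin mean of $f$ that preserves degrees up to $T$. Then
$$
\|f-f^\circ\|_\infty\lesssim T^{-\alpha},\qquad \|f^\circ\|_{C^\alpha}\lesssim1,\qquad \|\partial^Jf^\circ\|_\infty\lesssim T^{J-\alpha}.
$$
Uniformly in $h\ge0$,
$$
\langle\phi,\log f_h-\log f_h^\circ\rangle=\langle\phi/f_h^\circ,f_h-f_h^\circ\rangle+O(T^{-2\alpha}).
$$
Approximate $\phi$ in $L^2$, and $1/f_h^\circ$ uniformly, by trigonometric polynomials of degree at most $T/2$. Their product is within $O(T^{-\alpha})$ of $\phi/f_h^\circ$ in $L^2$ and is orthogonal to $f_h-f_h^\circ$. So the inner product on the right is $O(T^{-2\alpha})$. Likewise $\langle\phi-\phi^\circ,\log f_h^\circ\rangle=O(T^{-2\alpha})$. Thus
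$$
\langle\phi,\log f_h\rangle=\Phi(h)+O(T^{-2\alpha}),\qquad \Phi(h)=\langle\phi^\circ,\log f_h^\circ\rangle. \tag{S6}
$$

*Step 3: extrapolation.* We have $\partial_h^if_h^\circ=\partial_\omega^ig_i$, where $g_i(\omega)=\int(-z)^if^\circ(\omega-hz)\mathcal K(z)dz$. Hence $\Phi^{(2J)}(h)$ is a finite linear combination of terms
$$
\Big\langle\phi^\circ,\ (f_h^\circ)^{-m}\prod_{\nu=1}^m\partial_\omega^{i_\nu}g_{i_\nu}\Big\rangle,\qquad \sum_\nu i_\nu=2J .
$$
At most one $i_\nu$ exceeds $J$. If one does, integrate by parts $i_\nu-J$ times. Each factor then carries at most $J$ derivatives, and the total is still $2J$.

Put $R=T^{1-\alpha/J}$. For $i\le J$, the Landau–Kolmogorov inequality bounds the $i$th derivatives of $f_h^\circ$ and of each $g_{i_\nu}$ uniformly by $CR^i$. Also $\|\partial^i\phi^\circ\|_2\lesssim T^{(i-\alpha)_+}\le R^i$. Therefore $|\Phi^{(2J)}|\lesssim R^{2J}=T^{2J-2\alpha}$, and
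$$
\Big|\sum_{r=0}^{2J}(-1)^r\binom{2J}r\Phi(r/M)\Big|\le M^{-2J}\sup_h|\Phi^{(2J)}(h)|\lesssim T^{-2\alpha}.
$$
Together with (S5) and (S6), this proves the bias bound.

*Step 4: moments.* Let $\ell=\log|D_r|^2-E\log|D_r|^2$, and consider the grid $\omega^{(m)}=\omega+2\pi m/T$, $1\le m\le T$. By Parseval's identity, the real Gaussian vector $\{D_r(\omega^{(m)})\}_m$ has covariance at most $CI$. By Step 1, its $2\times2$ diagonal blocks are at least $cI$. In particular, the variables $\ell(\omega^{(m)})$ are uniformly subexponential. Lemma 1 gives
$$
E\exp\Big\{\sum_mu_m\ell(\omega^{(m)})\Big\}\le e^{C|u|^2}\qquad\text{for }|u|\le c .
$$
So $\sum_mu_m\ell(\omega^{(m)})$ has $L^p$ norm $O(|u|)$ for every $u$. Take $u_m=\phi(\omega^{(m)})/T$ and average over $\omega$. The inequalities of Minkowski and Jensen bound the $L^p$ norm of $\langle\phi,\ell\rangle$ by $CT^{-1/2}\|\phi\|_2$. ∎

We next record consequences of (1) and (C4):
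$$
\rho\asymp N^{-s},\quad L\le N,\quad \frac{\sigma^2\sqrt{NL}}n\lesssim\rho^2,\quad T^{-2\alpha}\le\rho,\quad 1_{\{K=1\}}N^aT^{-2a}\lesssim\rho. \tag{S7}
$$
Since $s>2\alpha+1/2>3/2$, these imply
$$
T\gtrsim N^{1+1/(4\alpha)},\quad \sigma^2\lesssim N^{2a-1},\quad n\gtrsim N^{7/2},\quad T^{-2\alpha}\sigma^2\lesssim N^{-1/2}. \tag{S8}
$$
For the last bound, note that $T^{-2\alpha}\sigma^2\le T^{-2\alpha}+(N/T)^{2a}$.

Condition (C1), summed over dyadic ranges of $l$, gives $|\Lambda X|^2\lesssim N$. Theorem 1 gives $|\Lambda(\bar X-X)|\lesssim T^{-2\alpha}N^{a+\alpha}\lesssim N^{\alpha-b}\to0$. With (C2), it follows that
$$
|\Lambda\bar X|\lesssim\sqrt N,\qquad cI\preceq\operatorname{Cov}(\Lambda\bar X)\preceq CI. \tag{S9}
$$

Suppose now that $A$ contains the support of $\beta$, and fix $\widehat v$ with $|\widehat v-E\Lambda\bar X|\le1$. Put
$$
\xi=(1,\Lambda\bar X-\widehat v)=E(V^{(q)}\mid F).
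$$
Then $|\xi|\lesssim\sqrt N$ and $cI\preceq E\xi\xi^\top\preceq CI$. Define $\theta^*$ by $\theta^*_{jl}=(1+l)^{-a}\beta_{jl}$ and $E\theta^{*\top}\xi=E\eta$. The choice of $B$ ensures that $\theta^*\in\Theta$, that $|\eta|\le B$, and that $|\theta^\top\xi|\le B$ on $\Theta$. Let
$$
g(\theta)=E\big[\xi\{\mu(\theta^{*\top}\xi)-\mu(\theta^\top\xi)\}\big],\qquad \Gamma=E\{\mu'(\theta^{*\top}\xi)\xi\xi^\top\}.
$$
Since $\mu'$ is bounded away from zero on $[-B,B]$, we have $cI\preceq\Gamma\preceq CI$ and $(\theta^*-\theta)^\top g(\theta)\gtrsim|\theta-\theta^*|^2$. This and Taylor's theorem give, on $\Theta$,
$$
|g(\theta)|\gtrsim|\theta-\theta^*|,\qquad |g(\theta)-\Gamma(\theta^*-\theta)|\lesssim\sqrt N|\theta-\theta^*|^2. \tag{S10}
$$

**Lemma 5.** *In this setting, uniformly over $\theta\in\Theta$ and unit vectors $u$,*
$$
E\{u^\top Z(\theta)\}^2\lesssim\sigma^2,\qquad |EZ(\theta)-g(\theta)|\lesssim\rho,
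$$
$$
\|EH(\theta)-\Gamma\|_{\rm op}\lesssim N^{-1/2}+\sqrt N|\theta-\theta^*|.
$$

*Proof.* Put $\varepsilon_q=\widehat\eta_q-\theta^\top\xi$. Given $F$, Theorem 1 bounds the $L^p$ norm of $\varepsilon_q$ by $CT^{-1/2}$, and that of $u^\top(V^{(q)}-\xi)$ by $CN^a(KT)^{-1/2}\le C\sigma$. All conditional moments of $Y$ and $\widehat\mu$ are bounded. The first claim follows from the conditional Cauchy–Schwarz inequality.

Expand the products $\prod_q(\varepsilon_q-\varepsilon_1)$ in (5). A term containing some $\varepsilon_q$ with $q\ge2$ is a centered even function of block $q$ times a function of the other blocks. By Lemma 2, its conditional mean is $O(T^{-2\alpha})$. The remaining terms sum to
$$
\sum_{r<Q}\mu^{(r)}(\widehat\eta_1)(-\varepsilon_1)^r/r!=\mu(\theta^\top\xi)+O(|\varepsilon_1|^Q).
$$
Since $Q/2\ge2\alpha$, we obtain $E(\widehat\mu\mid F)=\mu(\theta^\top\xi)+O(T^{-2\alpha})$. Directly from (5), $\operatorname{sd}(\widehat\mu\mid F)\lesssim T^{-1/2}$. Now
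$$
E(Z\mid F)=\xi\{\mu(\eta)-E(\widehat\mu\mid F)\}-\operatorname{Cov}(V^{(0)},\widehat\mu\mid F).
$$
If $K\ge2$, the covariance vanishes. If $K=1$, Lemma 2 bounds its norm by a multiple of
$$
T^{-2\alpha}\cdot N^aT^{-1/2}\cdot T^{-1/2}=N^aT^{-2a}\lesssim\rho .
$$
By (C2), (C3) and Theorem 1, the centered variable $\eta-\theta^{*\top}\xi$ has $L^2$ norm $O(N^{-s}+T^{-2\alpha})=O(\rho)$. Also $|E(\xi W)|\lesssim(EW^2)^{1/2}$ for any scalar variable $W$. The second claim follows.

For unit vectors $u,v$, apply Lemma 2 first to block 0 and then to block 2. This gives
$$
E(u^\top Hv\mid F)=(u^\top\xi)(v^\top\xi)E\{\mu'(\widehat\eta_1)\mid F\}+O\{T^{-2\alpha}(\sigma+|u^\top\xi|)(\sigma+|v^\top\xi|)\}.
$$
Moreover, $E\{\mu'(\widehat\eta_1)\mid F\}=\mu'(\theta^{*\top}\xi)+O(T^{-1/2}+\sqrt N|\theta-\theta^*|)$. Take expectations and use (S8). ∎

**Proof of Theorem 2.** Fix a hypothesis and a pair $(S,S')$ whose union contains the support of $\beta$. Let $x=C_\gamma L$. Each probability statement below is conditional on the preceding folds and fails with probability $O(e^{-x})$. For large $C_\gamma$, a union bound covers all such pairs and hypotheses with total failure probability at most $\gamma$.

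*Step 1: concentration.* By Theorem 1, (S9) and $b>1/2$, the three variables
$$
|Y|,\qquad \frac{|\Lambda\widehat X^{(q)}|}{\sigma\sqrt N},\qquad \sum_{j\in A,\,l<N}(1+l)^{-2b}(\widehat X_{jl}^{(q)})^2
$$
have bounded moments of every order. So the probability of trimming a given subject is smaller than any power of $1/N$. The same holds for the resulting changes in means and variances.

After trimming, $\Lambda\widehat X^{(0)}$ and $Z(\theta)$ have norm $O(\sigma N)$. Their variances in any unit direction are $O(\sigma^2)$, by (S9), Theorem 1 and Lemma 5. Since $n\gtrsim N^{7/2}$, Bernstein's inequality bounds the deviation of a fold average in a fixed unit direction by
$$
C\sigma\sqrt{y/n}\quad\text{with probability at least }1-2e^{-y},\qquad\text{for }y\lesssim N\log N. \tag{S11}
$$
A net of the unit sphere bounds the Euclidean deviation by $C\sigma\sqrt{N/n}=o(1)$. Applied first to fold 0, this gives $|\widehat v-E\Lambda\bar X|\le1$, as Lemma 5 requires.

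The trimmed $Z$ is Lipschitz in $\theta$ with a constant polynomial in $N$. A net of $\Theta$ with log cardinality $O(N\log N)$ therefore gives
$$
\sup_{\Theta}|\bar Z_1(\theta)-g(\theta)|\lesssim\sigma\sqrt{N\log N/n}+\rho=o(\rho_1).
$$
As $g(\theta^*)=0$, the first stage does not reject when $\theta^*\in\mathcal A$. Whenever the first stage does not reject, (S10) gives $|\widehat\theta-\theta^*|\lesssim\rho_1$. We continue in that case.

*Step 2: projection.* The trimmed $H$ has Frobenius norm $O(\sigma^2N^{1+2\epsilon})$. By the bounded differences inequality, (S7) and (S8), the Frobenius deviation of $\widehat\Gamma$ from its mean is at most a multiple of
$$
\sigma^2N^{1+2\epsilon}\sqrt{L/n}\lesssim(L/N)^{1/4}N^{2\epsilon-(b-1/2)}.
$$
Since $s>3/2$, we have $\sqrt N\rho_1^2=o(\rho)$. Lemma 5 now gives $\|\widehat\Gamma-\Gamma\|_{\rm op}=o(\rho/\rho_1)$. In particular, the singular values of $\widehat\Gamma$ are bounded above and below.

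Let $z$ be the common conditional mean of $\bar Z_3(\widehat\theta)$ and $\bar Z_4(\widehat\theta)$. Lemma 5 and (S10) yield
$$
z=\widehat\Gamma(\theta^*-\widehat\theta)+O(\rho).
$$
Because $\widehat\theta\in\mathcal A$,
$$
|\Pi\widehat\Gamma(\theta^*-\widehat\theta)|=\min_{v\in\mathcal V}|\widehat\Gamma(\theta^*-\widehat\theta-v)|\asymp\operatorname{dist}(\theta^*,\mathcal A).
$$

*Step 3: the statistic.* Write $\bar Z_i(\widehat\theta)=z+\Delta_i$. Then
$$
U-|\Pi z|^2=z^\top\Pi\Delta_3+(z+\Delta_3)^\top\Pi\Delta_4 .
$$
Apply (S11) to fold 3 and then to fold 4, and use $|\Delta_3|\lesssim\sigma\sqrt{N/n}$. This gives
$$
\big|U-|\Pi z|^2\big|\lesssim|\Pi z|\,\sigma\sqrt{L/n}+\sigma^2\sqrt{NL}/n\lesssim|\Pi z|\rho+\rho^2 .
$$
For large $\lambda$, the pair therefore does not reject when $\theta^*\in\mathcal A$. For large $C_2$, it rejects when $\operatorname{dist}(\theta^*,\mathcal A)\ge C_2\rho$.

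*Step 4: unknown support.* If $H_0$ holds, take $S$ to be the support of $\beta$. Then $\theta^*\in\mathcal A$ for every $S'$, so $H_0$ is not rejected.

If $\|\mathbf C\beta-\mathbf t\|_{(-a)}\ge C_1\rho$, then for each $S$ take $S'$ to be the support of $\beta$. The coefficients with $l\ge N$ contribute at most $2N^{-s}\le2\rho$ to this norm. Since $\|\mathbf C\|_{\rm op}\le1$, either $\mathcal A$ is empty or $\operatorname{dist}(\theta^*,\mathcal A)\ge(C_1-2)\rho$. The choice $C_1=C_2+2$ completes the proof. ∎

**Proof of Theorem 3(i).** Use Lemma 4 with $\mathcal J=\{(1,0)\}$. In the nonregular component, $F$ is diagonal and $X_1\equiv\zeta$ is uniform on $[-1,1]$. The entry $F_{33}$ is obtained from $f=1$ by Lemma 3, with an independent uniform $\Omega$. All other diagonal entries equal one. By (S3) and (S4), Lemma 4 applies.

Both models have $\beta_0=0$ and $\beta_3\equiv1/2$. In the first, take $\beta_1=0$ and $z=T^{-2\alpha}(1-\zeta)$. In the second, take $\beta_1\equiv T^{-2\alpha}/2$ and $z=T^{-2\alpha}$. All other coefficients vanish.

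In the nonregular component, both models have $\eta=T^{-2\alpha}(\zeta-1)/2$ and the same law of the recordings given $\zeta$. In the regular component they agree, because $\langle1,X_1\rangle=0$. ∎

**Proof of Theorem 3(ii).** In this proof, put $N=\lfloor T^{2a/(s+a)}\rfloor$ and $P=2T$. Then $N/T\to0$. The assumption on $b$ means $s\le2\alpha a$, which gives $N^a\gtrsim T$.

*Step 1: narrow peaks.* Let $\chi_0$ be smooth, even, supported in $(-2,2)$ and equal to one on $[-1,1]$. Put $v(\omega)=\sum_h\chi_0(h/T)e^{ih\omega}$. For Hermitian $3\times3$ matrices $W_m$, define
$$
\Delta(\omega)=\frac1{2P}\sum_{m=1}^P\{W_mv(\omega-\omega_m)+\overline{W_m}\,v(\omega+\omega_m)\}.
$$
Its diagonal entries have coefficients
$$
\langle e_l,\Delta_{jj}\rangle=\chi_0(l/T)P^{-1}\sum_mW_{m,jj}e_l(\omega_m). \tag{S12}
$$
Let the first three regions have spectrum $I+\Delta$, and let the others be independent standard white noises. For $u_t\in\mathbb R^3$, put $\widehat u(\omega)=\sum_{t=1}^Tu_te^{-it\omega}$. The kernel $v$ reproduces trigonometric polynomials of degree at most $T$. Hence, for the first three regions, $\operatorname{Var}(\sum_tu_t^\top x_t\mid F)=|u|^2+q(u)$, where
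$$
q(u)=P^{-1}\sum_m\widehat u(\omega_m)^*W_m\widehat u(\omega_m). \tag{S13}
$$

*Step 2: two models.* Take
$$
W_m=T^{-\alpha}G_m+N^{-a}e_N(\omega_m)\operatorname{diag}(\zeta_1,\zeta_2,0),
$$
where $\zeta_1,\zeta_2$ and the Hermitian matrices $G_m$ are independent and centered. Let $c_m=e_N(\omega_m)/2$, so that $|c_m|<1$. In Model 1:

- $\zeta_1,\zeta_2$ and the diagonal entries of $G_m$ have variance one, and $G_{m,12}=0$;
- the real and imaginary parts of $G_{m,13}$ have variance $1/2$;
- those of $G_{m,23}$ have variance $(1-c_m)/2$;
- the only nonzero covariance among these real variables is $\operatorname{Cov}(G_{m,22},G_{m,33})=c_m$.

Realize each variable as a linear combination of at most two members of an independent family of bounded variables whose first $m_0$ moments are standard normal. Gauss–Hermite quadrature provides such a law. The constant $m_0$ is chosen in Step 5. Define
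$$
\tau=\frac{T^{-2\alpha}}P,\qquad \vartheta=\frac{\tau}{4(N^{-2a}+\tau)},\qquad \eta^\circ=\tfrac12\langle1,\Delta_{33}\rangle+\vartheta\langle e_N,\Delta_{11}\rangle .
$$
Model 2 is obtained by exchanging regions 1 and 2 throughout.

*Step 3: matching moments.* In Model 1, for every $z\in\mathbb C^3$,
$$
\operatorname{Var}(z^*G_mz)=\sum_j|z_j|^4+2|z_1|^2|z_3|^2+\{2c_m+2(1-c_m)\}|z_2|^2|z_3|^2 . \tag{S14}
$$
The covariance of the two powers cancels against the variance of the cross-spectrum. So (S14) is symmetric in regions 1 and 2. By (S12),
$$
\operatorname{Cov}(\eta^\circ,W_{m,11})=\vartheta(N^{-2a}+\tau)e_N(\omega_m)=\tau c_m/2=\operatorname{Cov}(\eta^\circ,W_{m,22}).
$$
Also $\operatorname{Cov}(\eta^\circ,W_{m,33})=\tau/2$, and $\eta^\circ$ is uncorrelated with the off-diagonal entries. Its variance is the same in both models by construction.

By (S13), the centered pair $(q(u),\eta^\circ)$ therefore has the same covariance matrix in both models, for every $u$. It is linear in the underlying independent variables, so its moments up to order $m_0$ are those of a Gaussian pair. These moments thus agree in the two models.

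*Step 4: membership in $\mathcal P$.* We describe Model 1. Set $\beta_1=\vartheta e_N$ and $\beta_3\equiv1/2$, with all other coefficient functions zero. Since $\vartheta\sim(N/T)^{2a}/8$, for large $T$ we have
$$
\|\beta_1\|_{(b)}\le1/4,\qquad \|\beta_1\|_{(-a)}\asymp T^{-2as/(s+a)}.
$$
By (S1) and (S12), $\Delta$ equals $N^{-a}e_N\operatorname{diag}(\zeta_1,\zeta_2,0)$ plus a trigonometric polynomial of degree below $2T$ and supremum $O(T^{-\alpha})$. Hence
$$
R:=\tfrac12\langle1,\log(1+\Delta_{33})\rangle+\vartheta\langle e_N,\log(1+\Delta_{11})\rangle-\eta^\circ
$$
satisfies $|R|\lesssim T^{-2\alpha}+\vartheta N^{-2a}$, and so $|R|\le C_0T^{-2\alpha}$.

Apply Lemma 3 to $F_{33}$, with an independent uniform $\Omega$ and $z=2(R+C_0T^{-2\alpha})$. Set $\beta_0=C_0T^{-2\alpha}$. The law of the recording is unchanged, and the predictor in (2) now equals $\eta^\circ$ exactly.

The resulting $F$ is $I+o(1)$ and has bounded $C^\alpha$ norm. By (S12), the $G_m$ contribute to each diagonal entry uncorrelated coefficients of variance $O(\tau)=O(T^{-2a})$, at indices $l<2T$. Each $g=F_{jj}-1$ satisfies
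$$
\|g\|_\infty\lesssim T^{-\min(\alpha,1)},\qquad \|g\|_{(a)}\lesssim T^{1/2}.
$$
By (S4), taking logarithms changes $g$ by $o(1)$ in $\|\cdot\|_{(a)}$. Together with (S3), this verifies the second hypothesis of Lemma 4. The third holds for $\mathcal J=\{(1,N),(2,N)\}$, because these two scores equal $(\zeta_1,\zeta_2)+o(1)$ in $L^2$.

After mixing as in Lemma 4, both models lie in $\mathcal P$. They agree on the regular component, and Model 2 has $\beta_1=0$.

*Step 5: total variation.* In the nonregular component, write $q(u)=u^\top\mathbf Du$ with $\mathbf D$ symmetric. Since $\|\mathbf D\|_F^2\le T\sum_{j,j'}\|\Delta_{jj'}\|_2^2$,
$$
\|\mathbf D\|_F+|\eta^\circ|\lesssim T^{-c_0},\qquad c_0=\min(\alpha,1)-1/2>0 .
$$
For $t\in[0,1]$, let $p_t$ be the product of the $N(0,I+t\mathbf D)$ density and the density (2) with predictor $t\eta^\circ$. The data of one subject from the first three regions, together with $Y$, have density $Ep_1$.

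The $r$th derivative of the Gaussian factor at $t=0$ has Fourier transform $\{-q(u)/2\}^re^{-|u|^2/2}$. The $r$th derivative of the other factor is $(\eta^\circ)^r$ times a fixed function of $y$. By Step 3, the expected Taylor polynomials of $p_t$ of degree $m_0-1$ coincide in the two models.

For the remainder, put $\mathbf D_t=(I+t\mathbf D)^{-1}\mathbf D$. Under $p_t$, the $r$th derivative of the Gaussian log density is a fixed linear combination of $\operatorname{tr}\mathbf D_t^r$ and $z^\top\mathbf D_t^rz$, with $z$ standard normal. It is centered when $r=1$. Its $L^p$ norms are therefore $O(\|\mathbf D\|_F^r)$ for every $r\ge1$. The corresponding norms for the outcome are $O(|\eta^\circ|^r)$. Expressing $\partial_t^{m_0}p_t/p_t$ in these derivatives and using Hölder's inequality gives
$$
\int|\partial_t^{m_0}p_t|\lesssim T^{-c_0m_0}.
$$
The total variation distance for $n$ subjects is thus $O(nT^{-c_0m_0})$. It tends to zero if $m_0>1/(c_0\delta)$. ∎

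**Proof of Theorem 4.** The upper bound is Theorem 2 applied to the hypotheses $\beta_j=0$. If the third or fourth term attains the maximum in (1), the lower bound follows from Theorem 3. Otherwise, take a power of two $N\asymp\rho^{-1/s}$ and define $\sigma$ as before. Then (S8) holds, $L\lesssim N$, and
$$
\sigma^2\sqrt{NL}/n\asymp N^{-2s}. \tag{S15}
$$

We use the second moment method (Ingster and Suslina, 2003), with the regular law and $\beta_0=0$. Under $P_0$, let $\beta=0$. Under the alternative, choose a region $j$ and signs $\upsilon\in\{\pm1\}^N$ uniformly. The only nonzero coefficient function is
$$
\beta_j=\varepsilon N^{-1/2}\sum_{l=N}^{2N-1}\upsilon_l(1+l)^ae_l,\qquad \varepsilon=c_1N^{-s}.
$$
Then $\|\beta_j\|_{(-a)}=\varepsilon$, and (C3) holds for small $c_1$. Write $\eta=\varepsilon N^{-1/2}\upsilon^\top\xi$, where now $\xi=\{(1+l)^aX_{jl}\}_{N\le l<2N}$. Let $x$ denote the recordings of one subject, and put $\Sigma=\operatorname{Cov}\{E(\xi\mid x)\}$.

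We claim that $\|\Sigma\|_{\rm op}\lesssim\sigma^{-2}$. The bound $\|\Sigma\|_{\rm op}\lesssim1$ is immediate. The vector $\xi$ depends only on $\zeta=(\zeta_{N/2},\zeta_N,\zeta_{2N})$ in (S2) for region $j$. Revealing all other variables in (S2) can only increase $\Sigma$, so we fix them.

The derivative of $F_{jj}$ in a unit direction of $\zeta$ has $L^2$ norm $O(N^{-a})$. The derivative of the Toeplitz covariance matrix then has squared Frobenius norm $O(TN^{-2a})$. So the Fisher information for $\zeta$ is at most $CKTN^{-2a}I$. For $h(x)=E(u^\top\xi\mid x)$, the Poincaré inequality on the cube and the Cramér–Rao inequality give
$$
\operatorname{Var}E(h\mid\zeta)\lesssim E|\nabla_\zeta E(h\mid\zeta)|^2\lesssim KTN^{-2a}\operatorname{Var}h .
$$
Since $\operatorname{Var}h=\operatorname{Cov}\{E(h\mid\zeta),u^\top\xi\}$, it follows that $\operatorname{Var}h\lesssim KTN^{-2a}|u|^2$. This proves the claim.

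The predictor satisfies $|\eta|\lesssim\varepsilon\sqrt N\lesssim1$. It is linear in independent centered uniform variables, so $E\eta^4\lesssim\varepsilon^4$. The likelihood ratio for one subject is therefore
$$
\ell_{j,\upsilon}(x,y)=E\{e^{y\eta-\psi(\eta)}\mid x\}=1+\{y-\psi'(0)\}E(\eta\mid x)+R(x,y),
$$
with $\|R\|_{L^2(P_0)}\lesssim\varepsilon^2$. Consequently
$$
E_0\ell_{j,\upsilon}\ell_{j,\upsilon'}=1+\psi''(0)\varepsilon^2N^{-1}\upsilon^\top\Sigma\upsilon'+O(\varepsilon^3/\sigma+\varepsilon^4).
$$
For $j\ne j'$, independence of the regions and $E\eta=0$ give $E_0\ell_{j,\upsilon}\ell_{j',\upsilon'}=1+O(\varepsilon^4)$. By (S8) and (S15),
$$
n(\varepsilon^3/\sigma+\varepsilon^4)\lesssim\sigma N^{1-s}+\sigma^2N^{1-2s}\lesssim N^{1/2-b}\to0 .
$$
For independent sign vectors, $E\exp(t\upsilon^\top\Sigma\upsilon')\le\exp(t^2N\|\Sigma\|_{\rm op}^2/2)$. Hence the second moment of the mixture likelihood ratio for $n$ subjects is at most
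$$
\{1+o(1)\}\Big[1-\frac1d+\frac1d\exp\Big(\frac{Cn^2\varepsilon^4}{\sigma^4N}\Big)\Big]\le\{1+o(1)\}\Big[1+\frac{d^{C'c_1^4}-1}d\Big].
$$
If $C'c_1^4\le1$, the right side is at most $1+C'c_1^4+o(1)$. For small $c_1$, the total variation distance between $P_0$ and the mixture is thus eventually at most $1/2$.

A procedure errs under $P_0$ if $\widehat S\ne\emptyset$, and under every alternative if $\widehat S=\emptyset$. Therefore $\mathcal R(\varepsilon)\ge1/4$. ∎
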